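\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Complexity Proof for the Preconditioned Quantum\\ Interior Point Method for Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohammadisiahroudi, Wu, Augustino, Carr, and Terlaky bounded the complexity of an Inexact Feasible Quantum Interior Point Method (IF-QIPM) whose normal equations are preconditioned by a maximum weight basis. Their analysis combines a variable-time quantum linear solver, state tomography, and two levels of iterative refinement. We prove their bound directly from two observations. First, the Newton step is the image of a known short vector under a contraction, so a single readout of moderate accuracy determines it well enough. Second, the ill-conditioned diagonal scalings enter the preconditioned matrix only through inner products of unit vectors, so controlled Hadamard gates implement them. The only results we import are standard facts on block-encodings, singular value transformation, and amplitude estimation. The proof also counts the cost of finding the basis and of recovering a feasible direction.
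\end{abstract}

\section{Introduction}

Quantum Interior Point Methods (QIPMs) follow the central path on a classical computer and delegate the Newton systems to a quantum computer. We fix the problem and the notation before turning to earlier work.

\begin{definition}[Linear optimization problem]
Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The primal and dual problems are
\[
\text{(P)}\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\}.
\]
A feasible triple $(x,y,s)$ is \emph{$\epsilon$-precise} if $x^Ts/n\le\epsilon$.
\end{definition}

Products, quotients, and roots of vectors are componentwise, and $e$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $G^+$ for the pseudoinverse of $G$, and $\kappa_G$ for its condition number. For $\mu>0$, let
\[
\mathcal N_\mu=\{(x,y,s)\text{ feasible}: \|xs-\mu e\|\le0.7\mu\}.
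\]
At a point of $\mathcal N_\mu$, put $d=\sqrt{x/s}$ and $D=\diag(d)$. The \emph{maximum weight basis} (MWB) $B$ is obtained by scanning the columns $a_j$ of $A$ in order of nonincreasing $d_j$ and keeping each one that is independent of those already kept. The tableau, the scaled tableau, and the matrix of the preconditioned Normal Equation System (NES) are
\[
T=A_B^{-1}A,\qquad E=D_B^{-1}TD,\qquad \hat M=EE^T .
\]
The rows of these matrices are indexed by the elements of $B$.

Kerenidis and Prakash \cite{KP} introduced QIPMs. Augustino et al.\ \cite{ANTZ} showed how to keep inexact steps feasible, and iterative refinement was used in \cite{MFT,MFWT} to improve the dependence on precision. Mohammadisiahroudi et al.\ \cite{source} combined these ideas with the MWB preconditioner analyzed in \cite{MOT}. Their main result \cite[Theorem 4.3]{source} states that, with the data in quantum random access memory (QRAM), an $\epsilon$-precise solution is obtained with
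\begin{equation}\label{eq:target}
\Ot\Big(\sqrt n\,m\,\alpha\,\kappa_{\hat M}\,\kappa_{A_B}^2\|A\|_F^2\|A_B\|_F^2\Big)\ \text{QRAM accesses and}\ \ \Ot(mn^{1.5})\ \text{arithmetic operations}.
\end{equation}
Here $\alpha\ge\|\hat M\|_F$, and every quantity that varies with the iterate stands for an upper bound valid throughout the run. Their proof block-encodes $\hat M$ as a product of seven matrices. It then applies the solver of \cite{MAFNT}, which refines the output of a variable-time linear system algorithm \cite{CGJ} and tomography \cite{ACGN}. Convergence and an outer refinement scheme are taken from \cite{MFWT}.

Later work changes the preconditioner. Wu, Yang, and Terlaky \cite{WYT} use an estimate of the optimal partition. Sampourmahani et al.\ \cite{SJH} use a maximum volume basis, and their cost bound assumes that $E$ can be formed in $\Oh(mn)$ operations and stored. The survey \cite{survey} lists another bound for the method of \cite{source}, apparently from its journal version. We treat \eqref{eq:target}, as stated in the arXiv version. The intermediate bounds for a fixed basis \cite[Theorems 3.4 and 3.5]{source} are neither used nor reproved.

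Our proof of \eqref{eq:target} rests on two observations.
\begin{enumerate}
\item The preconditioned NES has the solution $(E^T)^+g$, where $g$ is known, $\|g\|=\Oh(\sqrt\mu)$, and $\|(E^T)^+\|\le1$. The permitted residual also has order $\sqrt\mu$. One coordinatewise readout, at an accuracy that does not shrink with $\mu$, is therefore enough.
\item For an MWB, $T_{ij}\neq0$ forces $d_j\le d_i$. Thus $E$ is the entrywise product of $T$ with the matrix $\big(\min(d_i/d_j,d_j/d_i)\big)$, which is a Gram matrix of unit vectors. Hence $E$ is as cheap to block-encode as $T$.
\end{enumerate}
The second observation also closes a gap. In \cite[Corollary 4.2]{source}, $\alpha$ is a product of the normalizations of $D_B^{-1}$ and $D^2$, which is in general unbounded as $\mu\to0$. The theorem allows any $\alpha\ge\|\hat M\|_F$, and this stronger statement is the one we prove.

We keep the setting of \cite{source}, which we spell out.
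\begin{itemize}
\item[(S1)] A starting point in $\mathcal N_{\mu^0}$ and the upper bounds on norms and condition numbers are given. Classical arithmetic is exact.
\item[(S2)] A one-time preprocessing, which is not counted, provides a matrix $R$ with $AR=I$. In \cite{source}, $A$ is preprocessed to contain an identity block, so $R$ can be a coordinate embedding, with $\|R\|=1$. If $A$ is left unchanged, the same $\Oh(m^2n)$ work gives $R=A^+$, with $\|R\|\le\|A_B^{-1}\|$.
\item[(S3)] Since \eqref{eq:target} is not invariant under scaling of $A$, it needs a normalization. We take $\|A_B^{-1}\|\le\kappa_{A_B}\|A_B\|_F$, which the encoding of $A_B^{-1}$ in \cite[Proposition 4.1]{source} presupposes and which all integer matrices satisfy. It is used only to put our bound into the form \eqref{eq:target}.
\end{itemize}
Throughout, $\gamma$ and $\lambda$ are given numbers such that, at every iterate,
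\[
\max(\|A_B^{-1}\|,\|R\|)\le\gamma,\qquad \|\hat M\|\le\lambda,\qquad\text{and we put}\quad\rho=\gamma\|A\|_F .
\]
The notation $\Ot$ hides polylogarithmic factors in $n$, $\mu^0/\epsilon$, $\lambda$, $\rho$, and the starting value $\kappa_{D^0}$. The statement in \cite{source} lists only $m$, $n$, and $1/\epsilon$, but logarithms of the starting data and of condition numbers enter there too, through its Theorems 2.3 and 3.3.

Section~\ref{sec:step} describes the Newton step and the quantum tools. Section~\ref{sec:ipm} proves convergence, Section~\ref{sec:cost} proves the complexity bound, and Section~\ref{sec:end} compares the two proofs.

\section{Inexact-Feasible Newton Step using Least Squares}\label{sec:step}

Fix $(x,y,s)\in\mathcal N_\mu$ and put
\[
\beta=1-\frac{0.01}{\sqrt n},\qquad v=\sqrt{xs},\qquad g=\frac{\beta\mu e-xs}{v},\qquad \delta=0.01\sqrt\mu .
\]
Since $0.3\mu\le v_i^2\le1.7\mu$, we have
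\begin{equation}\label{eq:g}
\|g\|\le 0.71\mu/\sqrt{0.3\mu}\le1.3\sqrt\mu .
\end{equation}
In the variables $p=D^{-1}\Delta x$ and $q=D\Delta s$, the Newton equation $s\Delta x+x\Delta s=\beta\mu e-xs$ reads $p+q=g$. Up to the sign of the unknown, the preconditioned NES is $\hat Mz=Eg$. Its solution is
\[
z^*=(E^T)^+g .
\]
The columns of $E$ indexed by $B$ form an identity matrix. Hence $\hat M\succeq I$, all singular values of $E$ are at least $1$, and $\|z^*\|\le\|g\|$.

The direction is computed as follows. Vectors indexed by $B$ are padded with zeros when needed.
\begin{itemize}
\item[]\textbf{Step 1.} Find the MWB $B$.
\item[]\textbf{Step 2.} Find $\tilde z$ with $\|\tilde z-z^*\|\le\delta/\lambda$.
\item[]\textbf{Step 3.} Find $\Delta y$ with $\|A_B^T\Delta y+D_B^{-1}\tilde z\|\le\delta/(\lambda d_{\max})$.\\
Set $\Delta s=-A^T\Delta y$ and $u=D(g-D\Delta s)$.
\item[]\textbf{Step 4.} Find $w\in\mathbb R^B$ with $\|A_Bw-Au\|\le\delta d_{\min}/(2\gamma)$.\\
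Set $f=A(u-w)$ and $\Delta x=u-w-Rf$.
\end{itemize}
This is the direction of \cite{source}, with tolerances for the two solves with $A_B$. The correction $w$ on the basis goes back to Monteiro and O'Neal \cite{MO}. The term $Rf$ makes feasibility exact.

\begin{lemma}\label{lem:step}
The direction satisfies $A\Delta x=0$, $A^T\Delta y+\Delta s=0$, and $\|p+q-g\|\le0.03\sqrt\mu$.
\end{lemma}
\begin{proof}
The two equations hold by construction. Let $z=-D_BA_B^T\Delta y$. Then $q=E^Tz$, and Steps 2 and 3 give $\|z-z^*\|\le2\delta/\lambda$. Therefore
\begin{equation}\label{eq:Au}
\|D_B^{-1}A_B^{-1}Au\|=\|E(g-q)\|=\|\hat M(z^*-z)\|\le2\delta .
\end{equation}
Now $p+q-g=-D^{-1}(w+Rf)$ and $w=A_B^{-1}Au-A_B^{-1}f$. So $\|p+q-g\|\le2\delta+2\gamma\|f\|/d_{\min}\le3\delta$.
\end{proof}

\subsection{Solving Least Squares by Amplitude Estimation}

An \emph{$a$-encoding} of $G$ is a quantum circuit whose block with all ancillas in state $\ket0$ equals $G/a$. Matrices are padded with zeros, and a vector is a matrix with one column. The \emph{cost} of a quantum computation is its number of QRAM accesses plus elementary gates. We use three standard facts, with \cite{GSLW} numbered as in its arXiv version.
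\begin{itemize}
\item[(Q1)] \emph{Stored data} \cite[Lemmas 48, 50, 53]{GSLW}. Storing a matrix $G$ in QRAM takes $\Ot(1)$ operations per entry and gives a $\|G\|_F$-encoding of cost $\Ot(1)$. A stored diagonal matrix has an $a$-encoding of cost $\Ot(1)$ for any $a\ge\|G\|$. Under matrix products, normalizations multiply and costs add. The inverse circuit encodes the transpose.
\item[(Q2)] \emph{Singular value transformation} \cite[Theorem 41; Corollary 18 with Lemma 29]{GSLW}. Let $G$ have an $a$-encoding of cost $C$, and let its nonzero singular values be at least $\sigma$. Then $G^+$ has a $(2/\sigma)$-encoding, and the projector $I-GG^+$ has a $1$-encoding, each of cost $\Ot(Ca/\sigma)$.
\item[(Q3)] \emph{Amplitude estimation} \cite[Theorem 12]{BHMT}. If a circuit prepares a state with a flag qubit, then the norm of the flagged part can be estimated within $\xi$, with failure probability $\tau$, by $\Oh(\xi^{-1}\log\tau^{-1})$ uses of the circuit and its inverse.
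\end{itemize}
The encodings in (Q1) and (Q2) are approximate, at a cost polylogarithmic in the inverse error. An error $\varepsilon$ in the input block of a transformation with $k$ calls changes its output block by at most $4k\sqrt\varepsilon$ \cite[Lemma 22]{GSLW}. We nest at most two transformations, so errors inverse polynomial in $n,\lambda,\rho$ suffice, and we treat all encodings as exact. The rotation angles in (Q2) depend only on $a/\sigma$ and the error, and are as usual part of the circuit. We choose $\tau$ so that, by a union bound, all estimates of the run are correct with probability at least $0.99$.

\begin{lemma}\label{lem:read}
Let $G$ have $m$ independent columns, smallest singular value at least $\sigma$, and an $a$-encoding of cost $C$. For a stored vector $h$ and $0<\xi<1$, a classical vector within $\xi\|h\|/\sigma$ of $G^+h$ can be found at cost $\Ot\big(m^{1.5}Ca/(\sigma\xi)\big)$, with $\Ot(m)$ arithmetic operations.
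\end{lemma}
\begin{proof}
We may assume $h\ne0$. Apply the encoding of $G^+$ to the state $h/\|h\|$. The $m$ amplitudes with zero ancillas are $\psi_i=\sigma(G^+h)_i/(2\|h\|)$. The Hadamard test for $\psi_i$ accepts with probability $(1+\psi_i)/2$. So (Q3) finds each $\psi_i$ within $\xi/(2\sqrt m)$ with $\Ot(\sqrt m/\xi)$ uses of a circuit of cost $\Ot(Ca/\sigma)$.
\end{proof}

\section{The Short-Step Inexact-Feasible Method}\label{sec:ipm}

Algorithm~\ref{alg} takes full steps along the direction of Section~\ref{sec:step}. We let $\mu$ follow a fixed schedule, which spares us from tracking the duality gap.

\begin{algorithm}[H]
\caption{IF-QIPM with the MWB preconditioner}\label{alg}
\begin{algorithmic}[1]
\STATE $\mu\gets\mu^0$ and $(x,y,s)\gets(x^0,y^0,s^0)\in\mathcal N_{\mu^0}$
\WHILE{$\mu>\epsilon/2$}
\STATE Compute $(\Delta x,\Delta y,\Delta s)$ by Steps 1--4
\STATE $(x,y,s)\gets(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$ and $\mu\gets\beta\mu$
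\ENDWHILE
\STATE Return $(x,y,s)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The following argument is the classical short-step analysis \cite[Chapter 5]{Wright}, with a residual as in \cite{Gondzio}.

\begin{lemma}\label{lem:conv}
Every iterate lies in $\mathcal N_\mu$ and satisfies $\kappa_D=\Oh(n^2\kappa_{D^0}\mu^0/\mu)$. Algorithm~\ref{alg} returns an $\epsilon$-precise solution after $\Oh(\sqrt n\log(2+\mu^0/\epsilon))$ iterations.
\end{lemma}
\begin{proof}
Let $(x,y,s)\in\mathcal N_\mu$ and $r=p+q-g$. The next iterate has $x^+=D(v+p)$ and $s^+=D^{-1}(v+q)$, so
\[
x^+s^+-\beta\mu e=vr+pq .
\]
Lemma~\ref{lem:step} gives $p^Tq=0$. Thus $4pq=(p+q)^2-(p-q)^2$ is a difference of two nonnegative vectors, each with coordinate sum $\|p+q\|^2$, and so $\|pq\|\le\|p+q\|^2/\sqrt8$. With \eqref{eq:g} and $\|r\|\le0.03\sqrt\mu$ we get
\[
\|x^+s^+-\beta\mu e\|\le\big(0.03\sqrt{1.7}+1.33^2/\sqrt8\big)\mu\le0.67\mu\le0.7\beta\mu .
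\]
In particular, $v+p$ and $v+q$ have a positive product. Their sum $v+\beta\mu/v+r\ge(2\sqrt\beta-0.03)\sqrt\mu\,e$ is positive too. Hence $x^+,s^+>0$, and the new iterate lies in $\mathcal N_{\beta\mu}$. The iteration count follows from the value of $\beta$, and at termination $x^Ts/n\le1.7\mu\le\epsilon$.

Finally, feasibility gives $(x-x^0)^T(s-s^0)=0$, so $x^Ts^0+s^Tx^0\le3.4n\mu^0$. Since $x_i^0s_i^0\ge0.3\mu^0$, both $x_i/x_i^0$ and $s_i/s_i^0$ are at most $12n$. As $d=x/v$ and $1/d=s/v$, both $d_i/d_i^0$ and $d_i^0/d_i$ are $\Oh(n\sqrt{\mu^0/\mu})$.
\end{proof}

In particular, $\log\kappa_D=\Ot(1)$ throughout the run. This is all we need to know about the size of the weights.

\section{Complexity of the IF-QIPM using Preconditioned NES}\label{sec:cost}

For $J\subseteq B$, the singular values of $A_J$ are at least $1/\gamma$. Multiplying $A$ by the diagonal indicator matrix of $J$ gives an $\|A\|_F$-encoding of $A_J$ of cost $\Ot(1)$. Thus (Q2) applies to $A_J$ at cost $\Ot(\rho)$. In particular, the tableau $T=A_B^{-1}A$ has a $2\rho$-encoding $U$ of cost $\Ot(\rho)$.

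\subsection{Block-Encoding the Scaled Tableau}

Each column $a_j$ is a combination of basis columns scanned no later than $j$. Hence, as in \cite{MOT},
\begin{equation}\label{eq:tri}
T_{ij}\ne0\quad\Longrightarrow\quad d_j\le d_i .
\end{equation}
The next proof combines \eqref{eq:tri} with the standard dilation argument for Schur's bound on entrywise products with a positive semidefinite matrix \cite{Schur}. For block-encodings of general entrywise products, see \cite{RS} and its references.

\begin{proposition}\label{prop:E}
The matrix $E$ has a $3\rho$-encoding of cost $\Ot(\rho)$, which can be set up with $\Ot(n)$ arithmetic operations.
\end{proposition}
\begin{proof}
Write $d_j=d_{\min}2^{k_j/2}t_j$, with an integer $k_j\ge0$ and $1\le t_j<\sqrt2$, and store $k$, $t$, and $1/t$. Add a register of $\max_jk_j\le2\log_2\kappa_D$ ancillas. Let $V$ apply Hadamard gates to the first $k_j$ of them, controlled on the index $j$. Then $V\ket j\ket0=\ket j\ket{\phi_j}$, where
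\[
\langle\phi_i|\phi_j\rangle=2^{-|k_i-k_j|/2}.
\]
Since $U$ does not touch the new register, $V^\dagger UV$ is a $2\rho$-encoding of the matrix with entries
\[
T_{ij}\langle\phi_i|\phi_j\rangle=T_{ij}\,2^{(k_j-k_i)/2}=t_iE_{ij}/t_j .
\]
The first equality holds because, by \eqref{eq:tri}, $k_j\le k_i$ whenever $T_{ij}\ne0$. Multiply on the left by a $1$-encoding of $\diag(1/t)$ and on the right by a $\frac32$-encoding of $\diag(t)$.
\end{proof}

\begin{corollary}\label{cor:z}
Step 2 has cost $\Ot(m^{1.5}\lambda\rho^2)$ and uses $\Ot(n)$ arithmetic operations.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:read} with $G=E^T$, $h=g$, $\sigma=1$, and $\xi=1/(130\lambda)$. By \eqref{eq:g}, the error is at most $\delta/\lambda$.
\end{proof}

\subsection{Finding and Using the Basis}

The analysis in \cite{source} charges for solving the preconditioned system, but not for choosing $B$ or for applying $A_B^{-1}$ to classical vectors. Under that accounting, Lemma~\ref{lem:conv} and Corollary~\ref{cor:z} already give the bound. The next lemma shows that the remaining steps fit within it as well.

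\begin{lemma}\label{lem:basis}
Steps 1, 3, and 4 have cost $\Ot(m^{1.5}\rho^2)$ and use $\Ot(mn)$ arithmetic operations.
\end{lemma}
\begin{proof}
\emph{Step 1.} Sort the weights, store the position of each column, and number the columns in this order. Suppose the scan has kept $J\subsetneq B$ so far, and let $j$ be the next index it keeps. Put $\Pi=I-A_JA_J^+$. Then $\Pi a_i=0$ for $i<j$. Also, $\Pi a_j$ is a combination of the columns of $A_B$ in which $a_j$ has coefficient $1$, so $\|\Pi a_j\|\ge1/\gamma$. Hence
\[
\nu_l=\|\Pi A_{\{1,\dots,l\}}\|_F/\|A\|_F
\]
is $0$ for $l<j$ and at least $1/\rho$ for $l\ge j$.

Prepare the state $\sum_{k,i}A_{ki}\ket k\ket i/\|A\|_F$ by (Q1), and apply the encoding of $\Pi$ to the first register. The part with zero ancillas and $i\le l$ has norm $\nu_l$. Estimating it within $1/(3\rho)$ decides whether $l\ge j$, at cost $\Ot(\rho^2)$. Binary search finds $j$, and $m$ searches find $B$.

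\emph{Steps 3 and 4.} Each step solves a system with matrix $G=A_B^T$ or $G=A_B$ and a known right-hand side $h$. Lemma~\ref{lem:read} with $\sigma=1/\gamma$ and $\xi=1/(2\rho)$ has cost $\Ot(m^{1.5}\rho^2)$ and error at most $\|h\|/(2\|A\|_F)$. It therefore leaves a residual of norm at most $\|h\|/2$. Compute this residual in $\Oh(m^2)$ operations, repeat with it in place of $h$, and add up the solutions. This is ordinary residual correction, as also used in \cite{MAFNT}.

Initially, $\|h\|$ exceeds the tolerance by a factor of at most $131\lambda\kappa_D$ in Step 3, by \eqref{eq:g}, and at most $4\rho\kappa_D$ in Step 4, by \eqref{eq:Au}. So $\Ot(1)$ rounds suffice. The remaining products with $A$, $A^T$, and $R$ take $\Oh(mn)$ operations.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
Let the problem data be stored in QRAM, and assume \textup{(S1)} and \textup{(S2)}. With probability at least $0.99$, Algorithm~\ref{alg} returns an $\epsilon$-precise solution of \textup{(P)} and \textup{(D)}, using
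\[
\Ot\big(\sqrt n\,m^{1.5}\lambda\,\gamma^2\|A\|_F^2\big)
\]
QRAM accesses and quantum gates, and $\Ot(mn^{1.5})$ arithmetic operations. In particular, under the normalization \textup{(S3)}, the bound \eqref{eq:target} holds for any $\alpha$ with $\alpha\ge\|\hat M\|_F$ at all iterates.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:conv} there are $\Ot(\sqrt n)$ iterations. By Corollary~\ref{cor:z} and Lemma~\ref{lem:basis}, each has cost $\Ot(m^{1.5}\lambda\rho^2)$ and uses $\Ot(mn)$ arithmetic operations. This proves the first claim.

The smallest eigenvalue of $\hat M$ is at most $\|\hat M\|_F/\sqrt m$, so we may take $\lambda=\alpha\kappa_{\hat M}/\sqrt m$. Condition (S3) says that $\|A_B\|\|A_B\|_F\ge1$, so $\kappa_{A_B}\|A_B\|_F\ge\max(\|A_B^{-1}\|,1)$. By (S2), we may then take $\gamma=\kappa_{A_B}\|A_B\|_F$. Substituting these values gives \eqref{eq:target}.
\end{proof}

The simplified form of the bound in \cite{source} follows too. Let $\bar\chi$ be the maximum of $\|A_B^{-1}A\|_F$ over all bases. Then $\sqrt m\le\bar\chi$, and \eqref{eq:tri} gives $\|\hat M\|\le\|E\|_F^2\le\|T\|_F^2\le\bar\chi^2$. Taking $\lambda=\bar\chi^2$, and assuming $\kappa_{A_B}=\Oh(\kappa_A)$ as is done there, we obtain $\Ot(\sqrt n\,m\,\bar\chi^3\kappa_A^2\|A\|_F^4)$ QRAM accesses.

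The theorem also holds if the outer refinement loop of \cite{source} is kept, with each round started from the rescaled current iterate. After a shift of variables, a round with scaling factor $\nabla$ works on the data $(A,\nabla b,\nabla s)$ from the point $(\nabla x,0,\nabla s)$. This leaves $D$, $B$, and $E$ unchanged, and it multiplies $g$, $\sqrt\mu$, the tolerances, and the direction by $\nabla$. The loop thus performs the steps of Algorithm~\ref{alg} in different units.

\section{Conclusion}\label{sec:end}

We proved the complexity bound for the preconditioned IF-QIPM by one run of the short-step method. Table~\ref{tab} compares the two arguments. Two facts account for the difference.
\begin{itemize}
\item The identity block of $E$ makes the solution operator a contraction. The Newton system then needs no variable-time solver, no tomography theorem, and no refinement.
\item The greedy choice of $B$ turns the diagonal scalings into a Gram matrix. The weights then affect the cost only through $\log\kappa_D$, so there is no reason to stop early and restart.
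\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.6cm}|p{5.6cm}|}
\hline
Task & Proof in \cite{source} & This proof\\ \hline
Convergence & Imported from \cite{MFWT} & Lemma~\ref{lem:conv}\\ \hline
Encoding & Seven factors, with normalization depending on $D$ & Tableau and controlled Hadamard gates, with normalization $3\rho$\\ \hline
Newton system & Variable-time solver, tomography, and refinement, from \cite{CGJ,ACGN,MAFNT} & One pseudoinverse, read coordinatewise\\ \hline
Final precision & Outer refinement, from \cite{MFWT} & No additional argument\\ \hline
Basis operations & Not counted & Lemma~\ref{lem:basis}\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of \eqref{eq:target}}\label{tab}
\end{table}

We have not tried to optimize the powers of $m$, $\lambda$, and $\rho$. It would be interesting to find a counterpart of Proposition~\ref{prop:E} for the maximum volume bases of \cite{SJH}, for which \eqref{eq:tri} can fail.

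\end{document}
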